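# Learning Clustered Linear Predictors from Small Tasks with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered multitask learning, each of $n$ tasks provides $t$ examples and is served by one of $k$ unknown linear predictors of effective dimension $d$. Exhaustive search succeeds with $t$ of order $\log k$. However, known polynomial-time methods either need $t$ of order $\min\{k,d\}$ or restrict the distribution of the features. We give a polynomial-time agnostic learner for arbitrary, task-dependent feature distributions on which the predictors are bounded. For $t\le\min\{k^{2/3},\sqrt d\}$, it needs about $k^2(d/t^2)^r$ tasks, where $r$ is the least integer with $t^r\gg k$. The main tool is a sum-of-squares bound on the $2r$-th moments of Gaussian vectors with arbitrary, unequal covariances, which remains effective with fewer than $d^r$ vectors. For $k\le d$, we show that this number of tasks is optimal for polynomial-time learners, assuming a one-sided form of the low-degree conjecture for non-Gaussian component analysis.

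## I. Introduction

Many applications involve a large number of prediction tasks with very little data each, such as the users of a recommender system. A common model is that the tasks form $k$ unknown clusters, each sharing one predictor [1]. With examples $(x_{i\tau},y_{i\tau})$, the natural estimator solves

$$
\min_{a:[n]\to[k]}\ \min_{w_1,\dots,w_k}\ \frac1{nt}\sum_{i=1}^n\sum_{\tau=1}^t \ell\big(\langle w_{a(i)},x_{i\tau}\rangle,y_{i\tau}\big). \tag{1}
$$

Here $\|x_{i\tau}\|\le1$, and the prototypes $w_c$ satisfy $\|w_c\|^2\le d$ and make predictions in $[-1,1]$. A Rademacher bound for each assignment and a union bound over assignments show that (1) has excess risk $O\big(\sqrt{kd/(nt)}+\sqrt{(\log k)/t}\big)$. Thus $\log k$ examples per task are statistically enough, but (1) searches over $k^n$ assignments.

Efficient methods pay much more per task. The algorithm of Herbster, Pasteris and Tse [2], specialized to tasks that do not switch, has average regret

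$$
\tilde O\Big(\sqrt{kd/(nt)}+\sqrt{k/t}\Big), \tag{2}
$$

and they leave open the gap between $k$ and $\log k$. The same rate appears in max-norm matrix completion [3], where the features are the $d$ standard basis vectors. In that special case the question goes back to Goldman, Rivest and Schapire [4], and Goldman and Warmuth [5] obtain a per-task cost of about $\sqrt d$.

Smaller tasks have been handled for mixed linear regression, under a well-specified model and moment conditions on the features [6], [7]. For arbitrary designs, we know of no efficient guarantee when $t\ll\min\{k,\sqrt d\}$.

### A. Our contributions

We determine how many small tasks an efficient learner needs. Let $k\le d$ and $t\le\min\{k^{2/3},\sqrt d\}$ grow polynomially with $d$, and let $t^{r-1}\ll k\ll t^r$. Up to factors $d^{o(1)}$, the answer is

$$
n^*=k^2\,(d/t^2)^r. \tag{3}
$$

First, we give an algorithm that attains (3) up to logarithmic factors. The result is unconditional and does not need $k\le d$. Each task may have its own feature distribution, the labels are arbitrary, and the feature space may be infinite-dimensional.

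The analysis rests on a certificate for $\sum_i\langle w,g_i\rangle^{2r}$, where the $g_i$ are independent Gaussian vectors. The usual certificate flattens the moment tensor into a square matrix [8] and needs $d^r$ vectors, which exceeds (3) by a factor of up to $t^2$. Diakonikolas, Hopkins, Pensia and Tiegel [9] went below $d^2$ vectors for the closely related sparse singular values of a standard Gaussian matrix. Our certificate applies to every order $r\ge2$ and to worst-case covariances, as arbitrary designs require.

Second, we reduce non-Gaussian component analysis to learning with fewer than $n^*$ tasks. The reduction applies to all learners, including improper ones. It gives a matching lower bound under Assumption 2 below. In particular, under that assumption the factor $k$ in the second term of (2) cannot be improved to $k^{1-\Omega(1)}$ while the first term is kept.

### B. Organization of the paper and notations

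Section II sets up the problem and a convex relaxation. Section III gives the algorithm and its guarantees, Section IV gives the lower bound, and Section V concludes. Proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The integer $r\ge2$ is fixed, and $C$ denotes constants that depend only on $r$. For scalars or symmetric matrices, $A\lesssim B$ means $A\preceq C\log^C(2nt)\,B$.

## II. Learning Framework

Instances lie in the unit ball of a Hilbert space, accessed through inner products. Predictions lie in $[-1,1]$, and losses are convex and $1$-Lipschitz in the prediction. Let $k\ge2$ and $d\ge1$. The learner competes with every assignment $a:[n]\to[k]$ and every choice of prototypes satisfying the following condition.

**Assumption 1.** For each $c\in[k]$:

1. $\|w_c\|^2\le d$;
2. $|\langle w_c,x\rangle|\le1$ for (almost) every instance $x$ of every task.

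For example, take the instances to be the standard basis vectors of $\mathbb R^d$. The comparators are then all matrices in $[-1,1]^{n\times d}$ with at most $k$ distinct rows.

We consider two protocols.

- In the *statistical protocol*, task $i$ supplies $t$ independent examples from an arbitrary distribution $P_i$. Risk is averaged over the tasks.
- In the *transductive online protocol*, the $nt$ instances and their order are known in advance. An arbitrary sequence of losses is fixed, and each loss is revealed after the corresponding prediction.

We work in the span of the instances, identified with $\mathbb R^p$ for some $p\le nt$. Given positive semidefinite matrices $\Sigma_1,\dots,\Sigma_n$, let $\mathcal P(\Sigma)$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials in $w\in\mathbb R^p$ of degree at most $2r+4$ such that

$$
\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}q^2\ge0,\qquad \tilde{\mathbb E}\big[q^2(d-\|w\|^2)\big]\ge0,\qquad \tilde{\mathbb E}\big[q^2(1-w^T\Sigma_iw)\big]\ge0 \tag{4}
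$$

for all $i$ and all polynomials $q$ for which the degrees fit. Such functionals are called pseudo-expectations.

Now take $\Sigma_i=t^{-1}\sum_\tau x_{i\tau}x_{i\tau}^T$. Let $\mathcal K$ be the set of arrays $F\in[-1,1]^{n\times t}$ for which there exist $\tilde{\mathbb E}\in\mathcal P(\Sigma)$ and linear functionals $\tilde{\mathbb E}_1,\dots,\tilde{\mathbb E}_n$ on polynomials of degree at most $2r$ with

$$
\tilde{\mathbb E}_i1=1,\qquad 0\le\tilde{\mathbb E}_iq^2\le k\,\tilde{\mathbb E}q^2\quad(\deg q\le r),\qquad F_{i\tau}=\tilde{\mathbb E}_i\langle w,x_{i\tau}\rangle. \tag{5}
$$

The predictions of every comparator belong to $\mathcal K$. To see this, project the prototypes onto the span, let $\tilde{\mathbb E}$ average over them, and let $\tilde{\mathbb E}_i$ evaluate at $w_{a(i)}$.

The support function

$$
\Psi(\xi)=\max_{F\in\mathcal K}\langle F,\xi\rangle
$$

is the value of a semidefinite program of size $(nt)^{O(r)}$. The program is bounded, and the uniform distribution on the ball of radius $1/2$ gives a strictly feasible point. It can therefore be solved to any inverse polynomial accuracy in polynomial time, and we treat its value as exact.

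## III. Algorithm and Guarantees

We use $\Psi$ in a random-playout forecaster. This construction is due to Cesa-Bianchi and Shamir [10], and Rakhlin and Sridharan [11] have used such forecasters with semidefinite relaxations. Number the rounds $s=1,\dots,T$, where $T=nt$. The algorithm stores one sign $\epsilon_s$ per round.

1. **Step 1.** Draw uniform signs $\xi_{s+1},\dots,\xi_T$ and compute
$$
\tfrac12\big[\Psi(\epsilon_{<s},1,\xi_{>s})-\Psi(\epsilon_{<s},-1,\xi_{>s})\big].
$$
Predict the average $\hat y_s$ of $T$ independent copies of this number.
2. **Step 2.** Observe a subgradient $\ell_s'\in[-1,1]$ of the loss at $\hat y_s$. Draw $\epsilon_s\in\{-1,1\}$ with mean $-\ell_s'$.

In the statistical protocol, we predict at a new instance $x$ of task $i$ as follows. Choose $\tau\in[t]$ uniformly, replace $x_{i\tau}$ by $x$, run the algorithm up to that round, and return its prediction.

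### A. A Moment Certificate

The regret is governed by the value of $\Psi$ at random signs. The following theorem, proved in Appendix A, controls it.

**Theorem 1.** *Let $n\ge d^{r-1}$, $L=d^r/n$ and $\theta\ge1$. Let $g_i\sim\mathcal N(0,\Sigma_i)$ be independent vectors in $\mathbb R^p$, where $p\le nt$, $\operatorname{tr}\Sigma_i\le1$, $\|\Sigma_i\|\le1/\theta$ and $\operatorname{rank}\Sigma_i\le t$. Then*

$$
\mathbb E\sup_{\tilde{\mathbb E}\in\mathcal P(\Sigma)}\frac1n\sum_{i=1}^n\tilde{\mathbb E}\langle w,g_i\rangle^{2r}\ \lesssim\ \Delta:=1+\sqrt L+\frac{L}{\theta^{(r-1)/2}}+\frac{Lt}{d}. \tag{6}
$$

The square flattening gives $1+L$ in place of $\Delta$. In the regime of (3), the last two terms of $\Delta$ are dominated by $\sqrt L$, and this square root is the source of the improvement.

**Remark 1.** The proof applies the Cauchy–Schwarz inequality to $r-1$ tensor factors and exchanges the remaining factor within each pair of tasks. This device comes from the refutation of constraints of odd arity [12], [13]. For worst-case covariances we add a spectral split into heavy and light directions, and a separate metric for each task. These are operator analogues of the hypergraph decomposition of [14] and the reweighting of [15].

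### B. Risk and Regret Bounds

The next two results are proved in Appendix B. They place no condition on the covariances, because the few large eigenvalues of each task can be treated separately.

**Theorem 2.** *Let $n\ge d^{r-1}$ and $1\le\theta\le t$, and let $\Delta$ be as in (6). Against every comparator satisfying Assumption 1, the expected average regret in the transductive online protocol is at most*

$$
3\sqrt{\frac\theta t}+\left(C\log^C(2nt)\,\frac{k\Delta}{t^r}\right)^{1/(2r)}. \tag{7}
$$

*The same bound holds for the expected excess risk in the statistical protocol.*

**Corollary 1.** *Let $0<\varepsilon<1$ and $\Lambda=C\varepsilon^{-3r}\log^C(2nt)$, with $C$ sufficiently large. Suppose that $t\le\sqrt d$ and $\max\{t^{r-1},t^{3/2}\}\le k\le t^r/\Lambda$. If*

$$
n\ge\Lambda^2k^2(d/t^2)^r,
$$

*then (7) is at most $\varepsilon$ for a suitable $\theta$.*

For example, take $k=d$ and $t=d^{0.45}$. The bound (2) is vacuous for every $n$, and the square flattening needs $d^3$ tasks. Corollary 1 needs $\tilde O(d^{2.3})$ tasks.

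**Remark 2.** In (5), the functional $\tilde{\mathbb E}_i$ may be any mixture of the prototypes. The guarantees therefore also hold when each task uses its own convex combination of $w_1,\dots,w_k$.

## IV. Computational Lower Bound

Fix $\eta>0$ and let $d\to\infty$ through the integers, with

$$
t\le d^{1/2-\eta},\qquad d^\eta t^{r-1}\le k\le\min\{t^r,d\},\qquad n\le d^{-\eta}k^2(d/t^2)^r. \tag{8}
$$

Put $b=\log d$, $m=\lceil16bt\rceil$, $n'=\lceil k^2b^5\rceil$ and $N=n+n'$.

### A. Hidden-Direction Model

In non-Gaussian component analysis with a law $\nu$ on $\mathbb R$, we observe $N$ independent vectors in $\mathbb R^d$. Under the null hypothesis they are standard Gaussian. Under the alternative, a uniformly random unit vector $u$ is drawn once. Each observation then has law $\nu$ along $u$ and is independently standard Gaussian on $u^\perp$.

The problem is believed to be hard when $\nu$ matches many Gaussian moments [16]. Following the idea of [17], we hide a small distant component inside such a law. Let $\mathrm{Adv}_D$ be the supremum of $\mathbb E_{\rm alt}q/(\mathbb E_{\rm null}q^2)^{1/2}$ over polynomials $q$ of degree at most $D$ in the observations.

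**Proposition 1.** *Under (8), there is an explicit symmetric law $\nu_0$ on $[-\sqrt{2m},\sqrt{2m}]$ that has mass $1/k$ at each endpoint and matches the first $2r-1$ moments of $\mathcal N(0,1)$. Let $\nu$ be the law of $(Y+Z)/\sqrt2$, where $Y\sim\nu_0$ and $Z\sim\mathcal N(0,1)$ are independent. Then $\mathrm{Adv}_D=1+o(1)$ for $D\le d^{\eta/(2r)}$.*

The proof is in Appendix C. The low-degree conjecture [18] predicts that efficient tests do no better than such polynomials. For the indicator of a test, bounded $\mathrm{Adv}_D$ would mean that the power is at most a constant times the square root of the size. We assume the following consequence, for this one family of problems. See [19] for a conjecture of this kind about the full trade-off between the two errors.

**Assumption 2.** For the problems of Proposition 1, no polynomial-time test accepts the alternative with probability $d^{-O(1)}$ while accepting the null with probability $d^{-\omega(1)}$.

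This is stronger than excluding only tests whose two errors both vanish. The Gaussian summand in $\nu$ is included to rule out the lattice algorithms known for nearly discrete laws [20].

### B. Lower Bound on the Number of Tasks

The following reduction is unconditional and is proved in Appendix D.

**Theorem 3.** *Assume (8). Suppose a polynomial-time learner has expected excess risk at most $1/(4\log d)$ for the absolute loss, on every instance of the statistical protocol with parameters $(n,t,k,d)$. Then some polynomial-time test for the problem of Proposition 1 accepts the alternative with probability at least $1/(32k\log d)$, and accepts the null with probability at most $\exp(-\Omega(\log^3d))$.*

By the conversion in Section III, the same holds for transductive online learners. Combining Corollary 1 and Theorem 3 gives the precise form of (3).

**Corollary 2.** *Let $k=\lceil d^\alpha\rceil$ and $t=\lceil d^\beta\rceil$, where $0<\alpha\le1$, $0<\beta<\min\{2\alpha/3,1/2\}$, and $\alpha/\beta$ is not an integer. Let $r=\lceil\alpha/\beta\rceil$ and $n=\lceil d^\gamma\rceil$.*

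1. *If $\gamma>2\alpha+r(1-2\beta)$, excess risk $1/(4\log d)$ is attainable in polynomial time for large $d$.*
2. *If $\gamma<2\alpha+r(1-2\beta)$, it is not attainable under Assumption 2.*

**Remark 3.** The bounds do not match everywhere. For $k^{2/3}\ll t\ll k$ and $t\ll\sqrt d$, Theorem 2 needs about $kd^2/t^{5/2}$ tasks, whereas Theorem 3 gives a lower bound of about $k^2d^2/t^4$. For $k>d$ we have only the upper bound.

## V. Conclusions

Clustered linear predictors can be learned in polynomial time from tasks whose size is an arbitrarily small power of $k$, with arbitrary designs and arbitrary labels. The price is a larger number of tasks. In the range of Corollary 2, and under Assumption 2, that number is $k^2(d/t^2)^r$. The ranges in Remark 3 remain open, as does the question of attaining the same bound online when the instances are not known in advance.

## Appendix

### A. Proof of Theorem 1

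We use three standard consequences of (4).

- **(F1)** The Cauchy–Schwarz inequality holds under $\tilde{\mathbb E}$. If $A\preceq B$ and $s$ is a vector of polynomials of degree at most $r+2$, then $\tilde{\mathbb E}s^TAs\le\tilde{\mathbb E}s^TBs$.
- **(F2)** If $Q$ is a sum of squares of degree at most $2r+2$, then $\tilde{\mathbb E}[Q\|w\|^2]\le d\,\tilde{\mathbb E}Q$ and $\tilde{\mathbb E}[Q\,w^T\Sigma_iw]\le\tilde{\mathbb E}Q$.
- **(F3)** For linear forms $a_i$, the moments $m_l=n^{-1}\sum_i\tilde{\mathbb E}a_i^{2l}$ satisfy $m_l^2\le m_{l-1}m_{l+1}$. Hence $m_l\le m_r^{l/r}$ for $l\le r$. This also holds for a single form under any $\tilde{\mathbb E}_i$ in (5).

We first bound a decoupled sum. Let $g_i^{(1)},\dots,g_i^{(r)}$ be independent copies of $g_i$. Set

$$
\kappa=n/d^{r-1}\ge1,\qquad \delta=\theta^{-(r-1)},\qquad A=I+\kappa^{-1}\sum_i\Sigma_i^{\otimes(r-1)},
$$

$$
z_i=A^{-1/2}\big(g_i^{(1)}\otimes\dots\otimes g_i^{(r-1)}\big),\qquad h_i=g_i^{(r)},\qquad \omega=A^{1/2}w^{\otimes(r-1)}.
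$$

Let $Z_i=\mathbb Ez_iz_i^T=A^{-1/2}\Sigma_i^{\otimes(r-1)}A^{-1/2}$. From $A\succeq I$ and (F2),

$$
\operatorname{tr}Z_i\le1,\qquad \|Z_i\|\le\delta,\qquad \sum_iZ_i\preceq\kappa I,\qquad \tilde{\mathbb E}\,\omega^TZ_i\omega\le1,\qquad \tilde{\mathbb E}\|\omega\|^2\le2d^{r-1}. \tag{9}
$$

Define

$$
v_i=z_i\otimes h_i,\qquad f_i=\langle v_i,\omega\otimes w\rangle=\prod_{l=1}^r\langle w,g_i^{(l)}\rangle,\qquad S=\tilde{\mathbb E}\sum_if_i^2.
$$

Let $\Gamma=\sum_iZ_i\otimes\Sigma_i$. Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $1$, and put $\Pi^\perp=I-\Pi$. Define the matrix $X_j$ by $s^TX_jw=\langle\Pi v_j,s\otimes w\rangle$, and put

$$
b_{ij}=X_j^Tz_i\in\mathbb R^p,\qquad \lambda=\delta+\kappa/d.
$$

Fix a family of at most $2n$ sets $\mathcal I\subseteq[n]$ such that, for all $i\ne j$, exactly a quarter of the sets contain $i$ and omit $j$. To construct it, label the indices by distinct nonzero binary vectors of length $\lceil\log_2(n+1)\rceil$. For each linear form over $\mathbb F_2$, take the set on which it equals $1$.

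For each such set $\mathcal I$ and each $i\in\mathcal I$, let $B_i$ be the matrix with columns $b_{ij}$, $j\notin\mathcal I$, and put

$$
D_i=B_iB_i^T+\lambda I,\qquad W_i=D_i^{-1/2}B_i.
$$

Note that $\|W_i\|\le1$.

**Lemma 1 (Concentration).** *With probability at least $1-t^{-2r}$, the following hold for all $i$, all $j\ne i$ and all $\mathcal I$ in the family:*

- *(a) $\|z_i\|^2\lesssim1$, $\|h_i\|^2\lesssim1$, $h_ih_i^T\lesssim t\Sigma_i$ and $\|b_{ij}\|^2\lesssim\delta$;*
- *(b) $\sum_iv_iv_i^T\lesssim\Gamma+I$ and $\sum_iz_iz_i^T\lesssim\kappa I$;*
- *(c) $\sum_{j\ne i}b_{ij}b_{ij}^T\lesssim\sum_j(z_i^TZ_jz_i)\Sigma_j+\delta I$;*
- *(d) $\sum_{i\in\mathcal I}W_i^TW_i\otimes h_ih_i^T\lesssim\sum_{i\in\mathcal I}W_i^TW_i\otimes\Sigma_i+I$.*

*Proof.* A centered Gaussian vector $G$ satisfies $\Pr[\|G\|^2>s\,\mathbb E\|G\|^2]\le2e^{-s/4}$. Applying this to one tensor factor at a time gives, for every fixed matrix $M$,

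$$
\Pr\big[\|Mz_i\|^2>s^{r-1}\mathbb E\|Mz_i\|^2\big]\le2re^{-s/4}.
$$

For $j\ne i$, we have $\mathbb E[\|b_{ij}\|^2\mid X_j]\le\delta\|X_j\|_F^2\le\delta\|v_j\|^2$. Also, $h_i=\Sigma_i^{1/2}\xi_i$ with $\xi_i$ standard Gaussian in at most $t$ dimensions, so $h_ih_i^T\preceq\|\xi_i\|^2\Sigma_i$. Taking $s=C\log(2nt)$ gives (a).

The matrix Chernoff bound [21] implies the following. If $Y_j$ are independent positive semidefinite $P\times P$ matrices with $\|Y_j\|\le1$ and $\|\sum_j\mathbb EY_j\|\le1$, then $\Pr[\|\sum_jY_j\|\ge s]\le P2^{-s}$ for $s\ge6$.

For general independent $Y_j\succeq0$, truncate at norm $\rho$ and conjugate by $(\sum_j\mathbb EY_j+\rho I)^{-1/2}$. It follows that, except with probability $P2^{-s}$,

$$
\max_j\|Y_j\|\le\rho\quad\Longrightarrow\quad\sum_jY_j\preceq s\Big(\sum_j\mathbb EY_j+\rho I\Big). \tag{10}
$$

Part (b) follows from (10), (a), (9) and $\kappa\ge1$.

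For (c), condition on $z_i$, so that the vectors $b_{ij}$ with $j\ne i$ are independent. For every $w\in\mathbb R^p$,

$$
\sum_{j\ne i}\mathbb E\big[\langle b_{ij},w\rangle^2\mid z_i\big]\le(z_i\otimes w)^T\Pi\Gamma\Pi(z_i\otimes w)\le\sum_j(z_i^TZ_jz_i)\,w^T\Sigma_jw,
$$

because $\Pi\Gamma\Pi\preceq\Gamma$. Now apply (10).

For (d), the matrices $W_i$ do not depend on $(h_i)_{i\in\mathcal I}$. Condition on all other variables and apply (10), using $\|W_i\|\le1$.

There are $O(n^2)$ events, and all dimensions are at most $(nt)^r$. A union bound finishes the proof. ∎

The next two lemmas hold on the event of Lemma 1, simultaneously for all $\tilde{\mathbb E}\in\mathcal P(\Sigma)$.

**Lemma 2 (Heavy and light directions).** *We have*

$$
\sum_i\Pi^\perp v_iv_i^T\Pi^\perp\lesssim\Gamma,\qquad \Big\|\sum_jc_jX_j\Big\|_F^2\lesssim\|c\|^2\quad\text{for all }c\in\mathbb R^n. \tag{11}
$$

*Moreover, for every vector $s$ of polynomials of degree at most $r+1$,*

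$$
\Big|\tilde{\mathbb E}\sum_if_i\langle\Pi^\perp v_i,s\otimes w\rangle\Big|\lesssim\Big(S\cdot\tilde{\mathbb E}\sum_is^TZ_is\Big)^{1/2}. \tag{12}
$$

*Proof.* Combine Lemma 1(b) with $\Pi^\perp(\Gamma+I)\Pi^\perp\preceq2\Gamma$ and $\Pi(\Gamma+I)\Pi\preceq2I$ to obtain (11). By Cauchy–Schwarz and (11), the square of the left side of (12) is $\lesssim S\cdot\tilde{\mathbb E}\sum_i(s^TZ_is)(w^T\Sigma_iw)$. Now use (F2). ∎

**Lemma 3 (Pairwise terms).** *We have*

$$
\tilde{\mathbb E}\sum_{i,j}f_if_j\langle h_i,w\rangle\langle b_{ij},w\rangle\lesssim S\big(t+\kappa+\sqrt{\kappa d}+d\sqrt\delta\big).
$$

*Proof.* Consider first the terms with $i=j$. We have

$$
\langle b_{ii},w\rangle=\|z_i\|^2\langle h_i,w\rangle-\langle\Pi^\perp v_i,z_i\otimes w\rangle.
$$

By Lemma 1(a) and (11), it follows that $b_{ii}b_{ii}^T\lesssim t\Sigma_i+\sum_j(z_i^TZ_jz_i)\Sigma_j$. Since $\sum_jz_i^TZ_jz_i\lesssim\kappa$, (F2) gives

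$$
\tilde{\mathbb E}\sum_if_i^2\langle h_i,w\rangle\langle b_{ii},w\rangle\le\tilde{\mathbb E}\sum_if_i^2\big(\langle h_i,w\rangle^2+\langle b_{ii},w\rangle^2\big)\lesssim(t+\kappa)S.
$$

The sum over $i\ne j$ is four times the average over the family of

$$
O_{\mathcal I}=\tilde{\mathbb E}\sum_{i\in\mathcal I}f_i\langle h_i,w\rangle\,w^TB_i\bar f,\qquad \bar f=(f_j)_{j\notin\mathcal I}.
$$

Writing $B_i=D_i^{1/2}W_i$ and applying Cauchy–Schwarz, we get

$$
O_{\mathcal I}^2\le\Big(\tilde{\mathbb E}\sum_{i\in\mathcal I}f_i^2\,w^TD_iw\Big)\Big(\tilde{\mathbb E}\sum_{i\in\mathcal I}\|W_i\bar f\|^2\langle h_i,w\rangle^2\Big). \tag{13}
$$

By Lemma 1(c) and (F2), the first factor is $\lesssim(\kappa+\delta d+\lambda d)S=2\lambda dS$.

For the second factor, evaluate Lemma 1(d) at $\bar f\otimes w$ and use (F2). The factor is

$$
\lesssim\tilde{\mathbb E}\sum_{i\in\mathcal I}\|W_i\bar f\|^2+dS\le\lambda^{-1}\,\tilde{\mathbb E}\sum_{i\in\mathcal I}\|B_i\bar f\|^2+dS.
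$$

For every real vector $c$, we have $B_ic=(\sum_{j\notin\mathcal I}c_jX_j)^Tz_i$. Lemma 1(b) and (11) therefore give $\sum_i\|B_ic\|^2\lesssim\kappa\|c\|^2$. By (F1), the second factor of (13) is $\lesssim(\kappa/\lambda+d)S$.

Hence $O_{\mathcal I}^2\lesssim(\kappa d+\lambda d^2)S^2\lesssim(\kappa d+\delta d^2)S^2$. ∎

**Proof of Theorem 1:** We first work on the event of Lemma 1. Put $u=\sum_jf_jX_jw$, which has degree $r+1$, and let $U=\tilde{\mathbb E}\|u\|^2$. We have the identities

$$
\sum_if_i^2=\langle\omega,u\rangle+\sum_if_i\langle\Pi^\perp v_i,\omega\otimes w\rangle,
$$

$$
\|u\|^2=\sum_{i,j}f_if_j\langle h_i,w\rangle\langle b_{ij},w\rangle-\sum_if_i\langle\Pi^\perp v_i,u\otimes w\rangle.
$$

Apply $\tilde{\mathbb E}$ to both. By (9), (12) and Lemma 3,

$$
S\lesssim\sqrt{d^{r-1}U}+\sqrt{nS},\qquad U\lesssim S\big(t+\kappa+\sqrt{\kappa d}+d\sqrt\delta\big)+\sqrt{\kappa SU}.
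$$

The second inequality gives $U\lesssim S(t+\kappa+\sqrt{\kappa d}+d\sqrt\delta)$. Substituting this into the first gives

$$
S\lesssim n+d^{r-1}\big(t+\kappa+\sqrt{\kappa d}+d\sqrt\delta\big)\le2n\Delta.
$$

Outside the event, (F2) bounds $\tilde{\mathbb E}f_i^2$ by a product of $r$ independent chi-square variables, each with at most $t$ degrees of freedom. Thus $\sup S/n$ has second moment at most $(3t^2)^r$, and the complement of the event contributes at most $3^{r/2}$ to its mean. We conclude that

$$
\mathbb E\sup_{\tilde{\mathbb E}}S/n\lesssim\Delta. \tag{14}
$$

It remains to undo the decoupling. Realize $g_i$ as $r^{-1/2}\sum_lg_i^{(l)}$, and put $a_i=\langle w,g_i\rangle$. The residuals $g_i^{(l)}-g_i/\sqrt r$ are independent of $g_i$, and any two distinct residuals have cross-covariance $-\Sigma_i/r$. Isserlis' formula gives

$$
H_i:=r^{r/2}\,\mathbb E[f_i\mid g_1,\dots,g_n]=a_i^r+\sum_{1\le l\le r/2}\binom r{2l}(2l-1)!!\,(-w^T\Sigma_iw)^l\,a_i^{r-2l}.
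$$

Let $H^2=n^{-1}\sum_i\tilde{\mathbb E}H_i^2$. By Jensen's inequality and (14), $\mathbb E\sup H^2\lesssim\Delta$.

Let $\mu^{2r}=n^{-1}\sum_i\tilde{\mathbb E}a_i^{2r}$. The triangle inequality, (F2) and (F3) give $\mu^r\le H+C\max\{1,\mu^{r-2}\}$. Hence $\mu^{2r}\le4H^2+C$, which proves (6). ∎

### B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2:** Let $\Psi_s$ be the mean of $\Psi(\epsilon_{\le s},\xi_{>s})$ over uniform signs $\xi_{>s}$. Let $\bar y_s$ be the mean, given the past, of the number computed in Step 1. That number lies in $[-1,1]$, because $\mathcal K\subseteq[-1,1]^T$. Therefore

$$
\Psi_s-\Psi_{s-1}=\epsilon_s\bar y_s,\qquad \mathbb E|\hat y_s-\bar y_s|\le T^{-1/2}.
$$

For any fixed $F\in\mathcal K$, convexity and Step 2 give

$$
\mathbb E\sum_s\big(\ell_s(\hat y_s)-\ell_s(F_s)\big)\le\mathbb E\sum_s\epsilon_s(F_s-\hat y_s)\le\mathbb E\Big[\Psi_T-\sum_s\epsilon_s\bar y_s\Big]+\sqrt T=\Psi_0+\sqrt T. \tag{15}
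$$

By Jensen's inequality, $\Psi_0\le\sqrt{\pi/2}\;\mathbb E\Psi(\xi)$, where $\xi$ now has independent standard Gaussian rows $\xi_i\in\mathbb R^t$.

Let $V_i$ be the matrix with columns $x_{i\tau}/\sqrt t$, so that $\Sigma_i=V_iV_i^T$. Let $Q_i$ project onto the eigenspaces of $V_i^TV_i$ with eigenvalue larger than $1/\theta$. Its rank is at most $\theta$, because $\operatorname{tr}\Sigma_i\le1$.

Put $g_i=V_i(I-Q_i)\xi_i$. Its covariance $\Sigma_i'$ satisfies the hypotheses of Theorem 1. Since $\Sigma_i'\preceq\Sigma_i$, we also have $\mathcal P(\Sigma)\subseteq\mathcal P(\Sigma')$. For $F\in\mathcal K$ with rows $F_i$, (F3) and (5) give

$$
\langle F_i,\xi_i\rangle=\langle F_i,Q_i\xi_i\rangle+\sqrt t\,\tilde{\mathbb E}_i\langle w,g_i\rangle\le\sqrt t\,\|Q_i\xi_i\|+\sqrt t\,\big(k\,\tilde{\mathbb E}\langle w,g_i\rangle^{2r}\big)^{1/(2r)}.
$$

Sum over $i$, and apply concavity and Theorem 1. This yields

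$$
\mathbb E\Psi(\xi)\le n\sqrt{t\theta}+n\sqrt t\,\big(C\log^C(2nt)\,k\Delta\big)^{1/(2r)}.
$$

Dividing (15) by $T$ and using $T^{-1/2}\le\sqrt{\theta/t}$ proves (7) for the online protocol.

In the statistical protocol, replacing an example of task $i$ by the test example leaves the law of the sample unchanged. The prediction in that round does not use its label. The expected risk therefore equals the expected average online loss, and the same bound follows. ∎

**Proof of Corollary 1:** The hypotheses give $n\ge d^r/t^2\ge d^{r-1}$, $t\ge\Lambda$ and $\sqrt L\le t^r/(\Lambda k)$. In particular,

$$
\sqrt L\le\min\{t,t^{r-3/2}\}\le t^{(r-1)/2}.
$$

Choose $\theta=\varepsilon^2t/36\ge1$, so that the first term of (7) equals $\varepsilon/2$. Then $L\theta^{-(r-1)/2}\le(6/\varepsilon)^{r-1}\sqrt L$, and $Lt/d\le\sqrt L\,t^2/d\le\sqrt L$. It follows that $k\Delta/t^r\le4(6/\varepsilon)^{r-1}/\Lambda$. By the choice of $\Lambda$, the second term of (7) is at most $\varepsilon/2$. ∎

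### C. Proof of Proposition 1

Start from the Gauss–Hermite quadrature with $2r$ nodes $\pm\rho_1,\dots,\pm\rho_r$. It has positive weights and matches the required moments. Add mass $1/k$ at each of $\pm\sqrt{2m}$.

This changes the moments of orders $0,2,\dots,2r-2$ by $O(m^{r-1}/k)=o(1)$. The Vandermonde matrix of $\rho_1^2,\dots,\rho_r^2$ is fixed and invertible, so a symmetric $o(1)$ change of the quadrature weights cancels these changes. The weights remain positive for large $d$, and this defines $\nu_0$.

Let $\mathsf h_l$ be the orthonormal Hermite polynomials, and put $\hat\nu_l=\mathbb E_\nu\mathsf h_l=2^{-l/2}\,\mathbb E_{\nu_0}\mathsf h_l$. Then $\hat\nu_l=0$ for $1\le l<2r$. The identity $\sqrt{l!}\,\mathsf h_l(x)=\mathbb E(x+\mathrm iZ)^l$ gives $|\mathsf h_l(x)|\le2^{l/2}(|x|^l+1)$. Since $k\le m^r$, we obtain

$$
|\hat\nu_l|\le\frac2k(2m)^{l/2}+C^l\le\frac{(Cm)^{l/2}}k\qquad(l\ge2r).
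$$

As in [22], expanding the likelihood ratio in Hermite polynomials gives

$$
\mathrm{Adv}_D^2=\sum_{l_1+\dots+l_N\le D}\ \mathbb E\langle u,u'\rangle^{l_1+\dots+l_N}\prod_{i=1}^N\hat\nu_{l_i}^2,
$$

where $u$ and $u'$ are independent uniform unit vectors. For $j\le D$, we have $0\le\mathbb E\langle u,u'\rangle^j\le(D/d)^{j/2}$. By (8), $Cm\sqrt{D/d}\le1/2$ for large $d$. Hence

$$
1\le\mathrm{Adv}_D^2\le\Big(1+k^{-2}\sum_{l\ge2r}\big(Cm\sqrt{D/d}\big)^l\Big)^N\le\exp\Big(\frac{2N(Cm)^{2r}D^r}{k^2d^r}\Big).
$$

By (8) again, the exponent is at most $Cb^{2r}D^r(d^{-\eta}+b^5d^{-2\eta r})=o(1)$. ∎

### D. Proof of Theorem 3

We turn each observation into a finitely supported task by Gaussian cloning [24], and evaluate the learner on unseen points as in [23]. A hybrid argument then isolates one of the $k$ prototypes.

**Tasks.** Given $G\in\mathbb R^{d+k-1}$, draw standard Gaussian vectors $\zeta_1,\dots,\zeta_m$ with average $\bar\zeta$, and uniform signs $y_1,\dots,y_m$. Put

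$$
\tilde x_s=G/\sqrt m+\zeta_s-\bar\zeta,\qquad x_s=y_s\tilde x_s/(3\sqrt d),
$$

and replace $x_s$ by $0$ if its norm exceeds $1$. The task generated by $G$ is the uniform distribution on the $m$ pairs $(x_s,y_s)$. For these labels, the absolute loss equals $1-y\hat y$.

**Hybrids.** Let $u_1,\dots,u_k$ be a uniformly random orthonormal frame in $\mathbb R^{d+k-1}$. A vector has *level* $j$ if its coordinates along $u_1,\dots,u_j$ are independent with law $\nu$, and it is independently standard Gaussian on their orthogonal complement.

In experiment $j$, generate $n-1$ background tasks from vectors of level $k$, and one probe task from a vector of level $j$. Put the probe in a uniformly random position and run the learner on $t$ draws from each task. The *score* is $y\hat y$ on a fresh draw from the probe task. Let $\gamma_j$ be its mean.

**Lemma 4 (Gap between the end experiments).** *For large $d$, $\gamma_k-\gamma_0\ge1/(8b)$.*

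*Proof.* At level $0$, the vectors $\tilde x_s$ are independent standard Gaussians. The labels of the probe are then independent of its instances and of all other tasks. The fresh draw repeats a training index with probability at most $t/m$, and otherwise its score has mean zero. Thus $\gamma_0\le1/(16b)$.

At level $k$, write $\langle u_c,G\rangle=(Y_c+Z_c)/\sqrt2$ as in Proposition 1. Given the frame and the $Y_c$, the vector $\tilde x_s$ is Gaussian with covariance at most $I$ and mean $\sum_cY_cu_c/\sqrt{2m}$. The coefficients of this mean lie in $[-1,1]$, and $k\le d$. Hence, with probability $1-d^{-\omega(1)}$, all points of all tasks satisfy $\|\tilde x_s\|\le3\sqrt d$ and $\max_c|\langle u_c,\tilde x_s\rangle|\le b$.

On this event, the prototypes $w_c=3\sqrt d\,u_c/b$ satisfy Assumption 1. The correlation of $w_c$ with the labels of the task generated by $G$ is

$$
\frac1m\sum_sy_s\langle w_c,x_s\rangle=\frac{\langle u_c,G\rangle}{b\sqrt m}.
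$$

Assign each task to an index $c$ that maximizes $Y_c$. This maximum equals $\sqrt{2m}$ with probability at least $1-e^{-1}$, and it is negative with probability at most $2^{-k}$. The right side therefore has mean at least $(1-e^{-1}-2^{-k})/b\ge0.6/b$. It also has bounded second moment, so the exceptional event changes this mean by only $d^{-\omega(1)}$.

In experiment $k$ the probe is a uniformly random one of $n$ identically generated tasks. The learner's guarantee gives

$$
\gamma_k\ge\frac{0.6}b-\frac1{4b}-d^{-\omega(1)}\ge\frac1{4b}.\qquad∎
$$

**Proof of Theorem 3:** The test proceeds as follows.

1. Choose $J\in[k]$ uniformly. Extend $\mathbb R^d$ by $k-1$ coordinates, indexed by $[k]\setminus\{J\}$. Draw one uniformly random rotation of $\mathbb R^{d+k-1}$, to be applied to every vector below.
2. Extend $n-1$ observations by independent coordinates of law $\nu$. These are the background vectors.
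3. For each of $n'$ further observations, form two probe vectors. The first extends the observation, and the second extends a fresh standard Gaussian vector. In both, the new coordinates have law $\nu$ for indices below $J$ and are standard Gaussian for indices above $J$.
4. Run the experiment separately on each probe, with the same background vectors and otherwise fresh randomness. For each pair, record the first score minus the second.
5. Accept if the average of the $n'$ differences is at least $\chi/2$, where $\chi=1/(8bk)$.

Under the null, condition on $J$, the rotation and the background vectors. The two probes in each pair have the same law, so the differences are independent, have mean zero and lie in $[-2,2]$. By Hoeffding's inequality, the test accepts with probability at most $\exp(-n'\chi^2/32)=\exp(-\Omega(b^3))$.

Under the alternative, the rotation maps the hidden direction and the new axes to a uniformly random frame that is independent of $J$. The hidden direction becomes $u_J$. The background vectors have level $k$, and the two probes have levels $J$ and $J-1$. By Lemma 4, the average difference has mean

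$$
\frac1k\sum_{j=1}^k(\gamma_j-\gamma_{j-1})\ge\chi.
$$

Since this average is at most $2$, it is at least $\chi/2$ with probability at least $\chi/4=1/(32kb)$. The test makes $2n'$ calls to the learner, so it runs in polynomial time. ∎
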